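# Beliefs of the Loopy Belief Propagation Algorithm Are Marginal Probabilities When the Dobrushin Constant Is Small

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loopy belief propagation (LBP) algorithm attaches a belief to each node and each edge of a network. These beliefs are marginals of a Gibbs measure on the computation tree, but they need not be the marginals of any distribution on the network itself. In this paper, we ask whether Dobrushin's interdependence matrix, which Taga and Mase used to bound the error of the beliefs, can rule out this failure. We prove that it can. If the Dobrushin constant is below an absolute constant, all the beliefs are exact marginals of one probabilistic network on the same graph. Nothing is assumed about the size, the degrees, the girth, the state spaces, the magnitude of the potentials or the column sums of the matrix. For Ising models without external field, we show that the best constant is 3/5.

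## 1 Introduction

Belief propagation (BP), due to Pearl [9], computes the marginal probabilities of a network without loops. On a network with loops it is called loopy BP (LBP), and its outputs, the beliefs, are approximations.

Weiss [16] studied LBP by unwrapping the network into its computation tree. Tatikonda and Jordan [13] related the beliefs to Gibbs measures on this tree and obtained convergence from uniqueness conditions such as Dobrushin's. Taga and Mase [12] placed the network and the tree in a common space, and bounded the error at a node by a row sum of Dobrushin's interdependence matrix. Further error bounds were given by Ihler [5] and by Mooij and Kappen [8].

The measure that carries the beliefs in [12] lives on a space much larger than the network. Can it be put on the network itself when Dobrushin's matrix is small? In other words, are the node and edge beliefs *realizable* as the marginals of one joint distribution?

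Without an assumption the answer is negative, already on a triangle (Yedidia *et al.* [17]; see also [15]). Error bounds do not settle the question. The realizable families form a polytope, and the true marginals can lie arbitrarily close to its boundary however small the matrix is. The converse question, which marginals are beliefs, was studied by Pitkow *et al.* [10].

Several sufficient conditions for realizability are known. Vorob'ev [14] treated acyclic structures. Ambartzumian and Sukiasian [1] and Kuna *et al.* [6] realized prescribed pair correlations by point processes of low density. Their density condition fails when every node must carry exactly one state. Montgomery's theorem on fractional clique decompositions [7] realizes uniform distributions on dense bipartite graphs, but the total dependence it allows at a node tends to zero with the number of nodes. We know of no earlier criterion in terms of Dobrushin's matrix.

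In this paper, we prove that the beliefs are realizable whenever the row sums of that matrix are below an absolute constant. Two features make this difficult. The potentials may be arbitrarily close to hard constraints. Also, the column sums are uncontrolled, so one rare state may affect arbitrarily many nodes.

Section 2 fixes the notation and gives an elementary criterion. Section 3 translates Dobrushin's condition into a property of the beliefs. Section 4 constructs the joint distribution. Section 5 gives the exact threshold for Ising models without field, and two examples. Section 6 concludes.

## 2 BP Algorithm and Realizable Beliefs

Let $G$ be a finite simple graph, and let $\partial i$ be the set of neighbors of $i$. Each node has a finite state space $E_i$. A *probabilistic network* on $G$ is a distribution

$$p(x)=\frac1Z\prod_{i\sim j}\phi_{ij}(x_i,x_j)\prod_i\phi_i(x_i)\tag{1}$$

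with positive factors. A *fixed point* of LBP is a family of positive messages satisfying

$$m_{ij}(y)\propto\sum_{a\in E_i}\phi_{ij}(a,y)\phi_i(a)\prod_{k\in\partial i\setminus\{j\}}m_{ki}(a).$$

Its *beliefs* are the probability distributions

$$b_i(a)\propto\phi_i(a)\prod_{k\in\partial i}m_{ki}(a),\qquad b_{ij}(a,y)\propto b_i(a)b_j(y)\frac{\phi_{ij}(a,y)}{m_{ji}(a)m_{ij}(y)}.\tag{2}$$

By the fixed point equations, $b_{ij}$ has marginals $b_i$ and $b_j$. For distinct non-neighbors we put $b_{ij}=b_i\otimes b_j$.

More generally, a *pair system* consists of positive distributions $b_i$ and, for each pair of distinct nodes, a distribution $b_{ij}$ with marginals $b_i$ and $b_j$. It is *realizable* if some distribution on $\prod_iE_i$ has all these marginals. We write

$$\langle f\rangle_i=\sum_{a\in E_i}b_i(a)f(a),\qquad h_{ij}(a,y)=h_{ji}(y,a)=\frac{b_{ij}(a,y)}{b_i(a)b_j(y)}.$$

For a function $f$ on $E_i\times E_j$ we use two norms, in which the first index is the one averaged:

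$$\|f\|_{ij}=\max_y\langle|f(\cdot,y)|\rangle_i,\qquad\|f\|_{ji}=\max_a\langle|f(a,\cdot)|\rangle_j.$$

When no $h_{ij}$ falls far below 1, an elementary mixture argument is enough.

**Proposition 1.** *Suppose that $h_{ij}\ge1-t_{ij}$, where $t_{ij}=t_{ji}\ge0$ and $\sum_jt_{ij}\le2/3$ for all $i$. Then the pair system is realizable.*

*Proof.* By Edmonds' theorem [2], nonnegative edge weights are the edge probabilities of a random matching if they sum to at most 1 at each node and to at most $(|S|-1)/2$ inside each odd set $S$. Here the latter sum is at most $|S|/3$, which suffices for $|S|\ge3$.

Draw such a matching. Independently, give each matched pair the density $(h_{ij}-1+t_{ij})/t_{ij}$ with respect to $b_i\otimes b_j$, and each unmatched node the law $b_i$. The resulting pair densities are $h_{ij}$. □

A single nearly forbidden pair of states violates this hypothesis, even if its effect on Dobrushin's matrix is negligible.

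## 3 Dobrushin's Interdependence Matrix and Beliefs

Let $\gamma_i(\cdot|x)$ be the conditional law of $x_i$ under $p$ given the other variables. Let $d_{TV}$ be half the $\ell^1$ distance. *Dobrushin's interdependence matrix* and the *Dobrushin constant* are

$$C_{ij}=\max_{x=x'\text{ off }j}d_{TV}\bigl(\gamma_i(\cdot|x),\gamma_i(\cdot|x')\bigr),\qquad c(\gamma)=\max_i\sum_jC_{ij};$$

see Georgii [4]. If $c(\gamma)<1$, LBP converges to a unique fixed point [13].

We say that a nonnegative matrix $w$ *dominates* a pair system if

$$\Bigl\langle|h_{ij}(\cdot,y)-1|\prod_{k\in S}h_{ik}(\cdot,x_k)\Bigr\rangle_i\le w_{ij}\tag{3}$$

for all $i\ne j$, all sets $S$ containing neither $i$ nor $j$, and all states $y$ and $x_k$.

**Proposition 2.** *If $c=c(\gamma)\le1/100$, then $15C$ dominates the beliefs.*

*Proof.* Draw $A$ from $b_i$. Given $A=a$, draw $Y_k$, $k\ne i$, independently from the laws $b_k(\cdot)h_{ik}(a,\cdot)$. By (2), the law of $A$ given $Y$ is $\gamma_i(\cdot|Y)$. Let $\pi$ be the law of $A$ given $Y_S=x_S$, and let $\pi_y$ be its law given also $Y_j=y$.

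Put $\delta=d_{TV}(\pi_y,\pi_{y'})$. Couple these two laws optimally, and use the same unobserved $Y_k$ whenever the two values of $A$ agree. Both laws are averages of $\gamma_i(\cdot|Y)$, so $\delta\le C_{ij}+c\delta$. Since $\pi$ is a mixture of the $\pi_{y'}$, we obtain $d_{TV}(\pi_y,\pi)\le2C_{ij}$.

Write $h=h_{ij}(\cdot,y)$ and $q=\pi(h)$, so that $\pi_y=\pi h/q$. The last bound and its case $S=\emptyset$ give

$$\pi(|h-q|)\le4qC_{ij},\qquad\langle|h-1|\rangle_i\le4C_{ij}.$$

Both $\pi$ and $b_i$ are mixtures of the laws $\gamma_i(\cdot|x)$, so $\min(\pi,b_i)$ has mass at least $1-c$. Integrating $|q-1|\le|h-q|+|h-1|$ against this measure gives $(1-c)|q-1|\le4(q+1)C_{ij}$. Hence $|q-1|\le9C_{ij}$ and $\pi(|h-1|)\le13.4\,C_{ij}$.

The left side of (3) equals $\pi(|h-1|)$ times $\langle\prod_{k\in S}h_{ik}(\cdot,x_k)\rangle_i$. Adding the elements of $S$ one at a time and using the bound on $q$, we see that the second factor is at most $e^{9c}<1.1$. □

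## 4 Construction of a Joint Distribution

Put $\eta=10^{-6}$. Throughout the construction, we fix a pair system dominated by a matrix $w$ with row sums at most $\eta^2/4$.

We add the nodes one at a time and match all pair marginals exactly at each step. A sequential scheme with linear conditional means was used for binary variables by Qaqish [11]. Our conditional laws are instead modifications of products of the $h_{ij}$, the form used in [1,6]. We first choose the order.

**Proposition 3.** *There are a nonnegative matrix $W$ and a numbering $1,\dots,N$ of the nodes such that*

$$w\le\eta W,\qquad W^2\le\eta W,\qquad\sum_kW_{ik}\le\eta,\qquad\sum_{k<i}W_{ki}\le\eta\tag{4}$$

*for all $i$. The matrix inequalities are entrywise.*

*Proof.* Iterate $W\mapsto(w+W^2)/\eta$ from $0$. The iterates increase and their row sums stay at most $\eta/2$. The limit satisfies $\eta W=w+W^2$, which gives the first three properties.

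In every principal submatrix the average column sum equals the average row sum, so some column has sum at most $\eta$. Place the corresponding node last, delete it, and repeat. □

We adjoin a symbol $*$ to every state space and put $h_{ik}=1$ when either argument is $*$. This symbol is never sampled, and the averages and norms of Sect. 2 refer only to the original states. Let $x^k$ be $x$ with $x_k$ replaced by $*$, and put

$$\nabla_kF(x)=F(x)-F(x^k),\qquad P_i(a,x)=\prod_{k<i}h_{ik}(a,x_k).$$

Let $H_i(a,x)\ge0$ be defined for $a\in E_i$ and $x=(x_1,\dots,x_{i-1})$, with stars allowed in $x$. We call $H_i$ *admissible* if, for all $a$, $x$ and $k<i$,

$$\langle H_i(\cdot,x)\rangle_i=1,\qquad H_i\le2P_i,\qquad|\nabla_kH_i(a,x)|\le3Q_{ik}(a,x)+3\langle Q_{ik}(\cdot,x)\rangle_i.\tag{5}$$

Here

$$Q_{ik}(a,x)=P_i(a,x^k)\,|h_{ik}(a,x_k)-1|+|u_{ik}(a,x_k)|$$

for some functions $u_{ik}$ satisfying

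$$u_{ik}(a,*)=0,\qquad\|u_{ik}\|_{ik}\le W_{ik},\qquad\|u_{ik}\|_{ki}\le W_{ki}.\tag{6}$$

By (3), an admissible function satisfies

$$\langle|\nabla_kH_i(\cdot,x)|\rangle_i\le12W_{ik}.\tag{7}$$

This controls the effect of an earlier node on a later one. We also need to control the effect of conditioning on a later state, however rare it is.

For $k\le n$, an *$(n,k)$-term* is a function of $x_1,\dots,x_n$ of the form

$$f(x_k)\prod_{(l,s)\in\Pi}h_{ls}(x_l,z_{ls}),$$

where $f\ge0$, $f(*)=0$, $z_{ls}\in E_s$, and $\Pi$ is a set of pairs with $l\le n<s$ and $l\ne k$. Its *cost* is

$$\langle f\rangle_k\prod_{(l,s)\in\Pi}(1+2w_{ls}).$$

An *$(n,k)$-majorant* is a finite sum of such terms, and its cost is the sum of their costs.

By (4), $\prod_{l<i}(1+2w_{li})\le2$. Hence $Q_{ik}(a,\cdot)$ is an $(i-1,k)$-majorant of cost at most $2w_{ki}+W_{ki}\le2W_{ki}$. Every admissible $H_i$ therefore has the following property.

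**(M)** For each $a$, the function $|\nabla_kH_i(a,\cdot)|$ is bounded by an $(i-1,k)$-majorant of cost at most $12W_{ki}$ that uses only pairs of the form $(l,i)$.

The next proposition is modeled on Dobrushin's oscillation estimates [4, Ch. 8] and Föllmer's covariance estimate [3]. The difference is that one of the two functions is measured by costs. We write $\delta_l(F')$ for the largest change of $F'$ when only $x_l$ changes.

**Proposition 4.** *Let $H_1,\dots,H_n$ be admissible, and let $X$ have the law $\prod_{r\le n}b_r(x_r)H_r(x_r,x_{<r})$.*

*(a) The expectation of an $(n,k)$-majorant is at most four times its cost.*

*(b) Suppose that each $|\nabla_kF|$ is bounded by an $(n,k)$-majorant of cost $\kappa_k$. Then, for every function $F'$ on $E_1\times\dots\times E_n$,*

$$|\mathrm{Cov}(F(X),F'(X))|\le4\sum_k\delta_k(F')\kappa_k+100\sum_{l,k}\delta_l(F')W_{lk}\kappa_k.\tag{8}$$

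*Proof.* Let $K_rF(x)=\langle H_r(\cdot,x)F(x,\cdot)\rangle_r$. For a set $S$ of nodes later than $r$, expand $\prod_{s\in S}h_{rs}-1$ as a telescoping sum and apply $H_r\le2P_r$ and (3). For every $x$, this gives

$$K_r\Bigl[\prod_{s\in S}h_{rs}(\cdot,z_{rs})\Bigr](x)\le1+2\sum_{s\in S}w_{rs}\le\prod_{s\in S}(1+2w_{rs}).\tag{9}$$

So for $k<r$, the image of an $(r,k)$-majorant under $K_r$ is bounded by an $(r-1,k)$-majorant of no greater cost.

(a) In each term, integrate the nodes $n,\dots,k+1$ by (9). At node $k$ use $H_k\le2P_k$, which adds the new pairs $(l,k)$, $l<k$. Then integrate $k-1,\dots,1$ by (9). The result is at most the cost times $2\prod_{l<k}(1+2w_{lk})\le4$.

(b) Put $F_r=K_{r+1}\cdots K_nF$, and define $F'_r$ in the same way. Since $\langle\nabla_kH_r(\cdot,x)\rangle_r=0$, we have for $k<r$

$$\nabla_kF_{r-1}(x)=K_r\nabla_kF_r(x)+\bigl\langle\nabla_kH_r(\cdot,x)\,\nabla_rF_r(x^k,\cdot)\bigr\rangle_r.$$

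Suppose that each $|\nabla_kF_r|$ is bounded by an $(r,k)$-majorant of cost $\kappa_k^{(r)}$. By (9), the first summand is bounded in absolute value by an $(r-1,k)$-majorant of cost at most $\kappa_k^{(r)}$.

For the second summand, take a term of the $(r,r)$-majorant of $|\nabla_rF_r|$. Evaluation at $x^k$ removes its pairs $(k,s)$. Its remaining pairs have $s>r$, so they differ from the pairs $(l,r)$ supplied by (M). Multiplying by the majorant in (M) and averaging over node $r$ therefore gives an $(r-1,k)$-majorant. Its cost is at most $12W_{kr}$ times the cost of the term. Thus we may take

$$\kappa_k^{(r-1)}\le\kappa_k^{(r)}+12W_{kr}\kappa_r^{(r)}.$$

On the other hand, (7) shows that changing $x_k$ moves the conditional law of node $r$ by at most $12W_{rk}$ in $d_{TV}$. Hence

$$\delta_k(F'_{r-1})\le\delta_k(F'_r)+12\,\delta_r(F'_r)W_{rk}.$$

With $D=\sum_{t\ge0}(12W)^t$, these recursions give

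$$\kappa_k^{(k)}\le\sum_lD_{kl}\kappa_l,\qquad\delta_k(F'_k)\le\sum_l\delta_l(F')D_{lk}.$$

The sequences $F_k(X)$ and $F'_k(X)$ are martingales, so

$$\mathrm{Cov}(F(X),F'(X))=\sum_k\mathbb E\bigl[\nabla_kF_k\cdot(F'_k-F'_{k-1})\bigr].$$

By (a), the $k$-th summand is at most $4\kappa_k^{(k)}\delta_k(F'_k)$ in absolute value. Finally, (4) gives $D^2=\sum_t(t+1)(12W)^t\le I+25W$, and (8) follows. □

We can now add one node.

**Proposition 5.** *Suppose that $H_1,\dots,H_{i-1}$ are admissible and that the resulting vector $X$ realizes the pair system on the nodes $1,\dots,i-1$. Then there is an admissible $H_i$ such that*

$$\mathbb E[H_i(a,X)\mid X_j=y]=h_{ij}(a,y)\qquad(j<i,\ a\in E_i,\ y\in E_j).\tag{10}$$

*If all $h_{ij}$ are positive, so is $H_i$.*

*Proof.* Indices $j,k$ run over the nodes before $i$. We drop the subscript $i$ from $H_i,P_i,Q_{ik},h_{ik},u_{ik}$ and $\langle\cdot\rangle_i$. A superscript $j$ on a function means evaluation at $x^j$, and $\mathbb E_y$ is expectation given $X_j=y$.

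*Step 1: a family of candidates.* Put

$$h_k^-=\min(h_k,1),\qquad h_k^+=\max(h_k-1,0),\qquad R(a,x)=\prod_kh_k^-(a,x_k).$$

The pair marginals of $X$ are exact, so (3) and (4) give

$$\mathbb E_y(1-R^j)\le\sum_{k\ne j}\mathbb E_y|h_k(a,X_k)-1|\le\sum_kw_{ki}\le\eta^2.\tag{11}$$

Define $s_j(a,y)=h_j^+(a,y)/\mathbb E_yR^j(a,X)$ and $s_j(a,*)=0$. Then $0\le s_j\le2h_j^+$.

Let $\mathcal D$ be the set of pairs $(u,\lambda)$ in which $u=(u_k)$ satisfies (6), and $\lambda:E_i\to\mathbb R$ satisfies $\langle\lambda\rangle=0$ and $|\lambda|\le10\eta$. This set is compact and convex. For $(u,\lambda)\in\mathcal D$ put

$$A=\sum_ks_k(a,x_k),\qquad U=\sum_ku_k(a,x_k),\qquad T(t)=\frac{t}{2(1+|t|)},$$

$$H^0=R\,(1+A+T(U)),\qquad H=H^0+R\,(\lambda(a)+\zeta(x)),$$

where $\zeta(x)$ is chosen so that $\langle H(\cdot,x)\rangle=1$.

Let $\Delta=\sum_k(|h_k-1|+|u_k|)$. Then

$$1-R\le\Delta,\qquad|H^0-1|\le2\Delta,\qquad\langle\Delta(\cdot,x)\rangle\le2\eta,\qquad\mathbb E\Delta(a,X)\le2\eta.\tag{12}$$

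From $\langle R\rangle\zeta=1-\langle H^0\rangle+\langle(1-R)\lambda\rangle$ we obtain $|\zeta|\le5\eta$. Consequently

$$R/4\le H\le2R\Bigl(1+\sum_kh_k^+\Bigr)\le2P.$$

Moreover,

$$\nabla_kH-R\,\nabla_k\zeta=R\,(s_k+\nabla_kT(U))-(1-h_k^-)H^k.$$

Since $R\le\min(1,P^k)$, the right side is at most $2Q_k$ in absolute value. Averaging over $a$ and using $\langle\nabla_kH\rangle=0$ gives

$$|\nabla_k\zeta|\le3\langle Q_k\rangle.\tag{13}$$

So every candidate $H$ is admissible. It is positive if all $h_k$ are.

*Step 2: a map on the candidates.* Put $\lambda'(a)=\lambda(a)+1-\mathbb EH(a,X)$. Then $\langle\lambda'\rangle=0$, and (12) gives $|\lambda'|\le4\eta+20\eta^2+5\eta\le10\eta$.

Fix $j,a,y$ and define

$$\Psi(t)=\mathbb E_y\bigl[R^j\,(1+A^j+T(U^j+t)+\lambda+\zeta)\bigr].$$

By the choice of $s_j$, and because $h_j^-h_j^+=h_j^+$,

$$\mathbb E_yH(a,X)=h_j^+(a,y)+h_j^-(a,y)\,\Psi(u_j(a,y)).\tag{14}$$

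Let $\alpha_j(a)=\mathbb EH^j(a,X)$ and $\beta_j(y)=\mathbb E_y\nabla_j\zeta$. We define $u'_j(a,y)$ to be the solution $t$ of

$$\Psi(t)=\alpha_j(a)+\beta_j(y),\tag{15}$$

and put $u'_j(a,*)=0$. By (11) and (12),

$$|\Psi(t)-1-\mathbb E_yT(U^j+t)|\le16\eta,\qquad|\alpha_j-1|\le19\eta,\qquad|\beta_j|\le10\eta.$$

The function $\Psi$ is strictly increasing and jointly continuous in $(t,u,\lambda)$, and $T$ has limits $\pm1/2$. So (15) has a unique solution, which is continuous in $(u,\lambda)$. This solution satisfies

$$|\mathbb E_yT(U^j+t)|\le45\eta.\tag{16}$$

*Step 3: a pointwise bound on $t=u'_j(a,y)$.* Put $M=\sum_{k\ne j}\mathbb E_y|u_k(a,X_k)|$. This can be large when $y$ affects many nodes.

By Markov's inequality, $|U^j|\le4M$ with conditional probability at least $3/4$. If $|t|>2+4M$, the left side of (16) is at least $\frac34\cdot\frac13-\frac14\cdot\frac12=\frac18$, which is impossible. Hence $|t|\le2+4M$.

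Suppose first that $M>1$. Define

$$N_j(a,y)=\sum_{k\ne j}\bigl\langle|u_k(a,\cdot)|\,|h_{kj}(\cdot,y)-1|\bigr\rangle_k.$$

Then $M\le\eta+N_j$, and so $|t|\le6M\le12N_j$.

Suppose next that $M\le1$, so that $|t|\le6$. Since $T'\ge1/242$ on $[-10,10]$, we have $\Psi'\ge(3/4-\eta^2)/242\ge1/400$ on $[-6,6]$. Also

$$\Psi(0)-\alpha_j-\beta_j=d_j-e_j,$$

where

$$d_j(a,y)=\mathbb E_yH^j-\mathbb EH^j,\qquad e_j(a,y)=\mathbb E_y[(1-R^j)\nabla_j\zeta].$$

In both cases, therefore,

$$|u'_j|\le400(|d_j|+|e_j|)+12N_j.\tag{17}$$

*Step 4: the map preserves $\mathcal D$.* By (3), (4) and (6),

$$\|N_j\|_{ij}\le\sum_kW_{ik}w_{kj}\le\eta^2W_{ij},\qquad\|N_j\|_{ji}\le\sum_kw_{jk}W_{ki}\le\eta^2W_{ji}.$$

For $d_j$ we apply (8) twice, with an arbitrary function $g$ satisfying $|g|\le1$.

- Take $F=H^j(a,\cdot)$ and $F'=g(x_j)$. The covariance is $\langle g\,d_j(a,\cdot)\rangle_j$. We may take $\kappa_j=0$ and, by (M), $\kappa_k\le12W_{ki}$. The only nonzero oscillation of $F'$ is $\delta_j(F')\le2$.
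- Take $F=1_{\{x_j=y\}}/b_j(y)$ and $F'=\langle g\,H^j(\cdot,x)\rangle$. The covariance is $\langle g\,d_j(\cdot,y)\rangle$. We may take $\kappa_j=1$ and all other costs zero. We have $\delta_j(F')=0$ and, by (7), $\delta_l(F')\le24W_{il}$.

The first sum in (8) vanishes in both cases. Using $W^2\le\eta W$, we obtain

$$\|d_j\|_{ji}\le2400\,\eta W_{ji},\qquad\|d_j\|_{ij}\le2400\,\eta W_{ij}.$$

For $e_j$, put $q(x)=\langle P^j(\cdot,x)\,|h_j(\cdot,x_j)-1|\rangle$. By (11) and (13),

$$|e_j(a,y)|\le3\,\mathbb E_yq(X)+3\eta^2\langle|u_j(\cdot,y)|\rangle.$$

We have $q\le w_{ij}$ by (3). Also, $q$ is an $(i-1,j)$-majorant of cost at most $2w_{ji}$, so $\mathbb Eq(X)\le8w_{ji}$ by Proposition 4(a). Thus

$$\|e_j\|_{ij}\le25\eta W_{ij},\qquad\|e_j\|_{ji}\le25\eta W_{ji}.$$

Since $400\cdot2425\,\eta+12\eta^2<1$, inequality (17) shows that $u'$ satisfies (6).

*Step 5: a fixed point is exact.* By Brouwer's theorem, the map $(u,\lambda)\mapsto(u',\lambda')$ has a fixed point in $\mathcal D$. At that point $\mathbb EH(a,X)=1$ for every $a$. By (14) and (15),

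$$\mathbb E_yH(a,X)=h_j(a,y)+h_j^-(a,y)\,v(a,y),\qquad v(a,y)=\alpha_j(a)+\beta_j(y)-1.$$

Both $\mathbb E_yH(a,X)$ and $h_j(a,y)$ have average 1 in each variable separately. So $h_j^-v$ has average 0 in each variable. Since $v$ is a function of $a$ plus a function of $y$, the average of $h_j^-v^2$ under $b_i\otimes b_j$ is zero. Hence $h_j^-v=0$, which is (10). □

**Theorem 1.** *A pair system dominated by a matrix with row sums at most $10^{-12}/4$ is realizable. If all $b_{ij}$ are positive, it is realized by a positive distribution.*

*Proof.* Number the nodes as in Proposition 3. Start from $H_1=1$ and apply Proposition 5 for $i=2,\dots,N$. Each step leaves the law of the earlier nodes unchanged, and by (10) it gives $(X_i,X_j)$ the law $b_{ij}$ for all $j<i$. □

**Theorem 2.** *Let $(G,p)$ be a probabilistic network with $c(\gamma)\le10^{-14}$. Then there is a unique probabilistic network $\tilde p$ on the same graph $G$ whose node and edge marginals are exactly the beliefs of LBP for $p$.*

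*Proof.* By Proposition 2 and Theorem 1, some positive distribution has these node and edge marginals. Let $\tilde p$ maximize the entropy among all distributions that have them. It is positive, because $-t\log t$ has infinite slope at $0$. By Lagrange's condition, $\log\tilde p$ is a sum of node and edge functions, so $\tilde p$ has the form (1).

If $p'$ is another such network, then $\sum_x(\tilde p-p')(\log\tilde p-\log p')=0$. Hence $p'=\tilde p$. □

## 5 Ising Models and Other Examples

The constant in Theorem 2 cannot be taken close to 1. For Ising models without field, we can find the exact threshold.

**Theorem 3.** *Let $p(x)\propto\exp(\sum_{i\sim j}J_{ij}x_ix_j)$, with $x_i=\pm1$, on any graph. If $c(\gamma)\le3/5$, the beliefs are realizable. For every $c\in(3/5,1)$, there is such a model with $c(\gamma)=c$ whose beliefs are not realizable.*

*Proof.* The fixed point has uniform messages, so $h_{ij}=1+x_ix_j\tanh J_{ij}$. Fix a node $i$. Let $J_1\ge J_2\ge\cdots$ be the absolute values of its couplings, padded with zeros. Let $t_j=\tanh J_j$, and let $C_j$ be the corresponding entries of row $i$. By Proposition 1, it suffices to show $\sum_jt_j\le2/3$.

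Reversing all neighbors from the most favorable configuration gives $\tanh\sum_jJ_j\le\sum_jC_j\le3/5$. Hence $\sum_jJ_j\le\log2$.

Let $B_j$ be the smallest absolute value of a signed sum of the couplings other than $J_j$, and put $\sigma_j=\tanh B_j$. Then

$$C_j=\frac{\tanh(B_j+J_j)-\tanh(B_j-J_j)}2=\frac{t_j(1-\sigma_j^2)}{1-\sigma_j^2t_j^2}\ge t_j(1-\sigma_j^2),$$

and this expression for $C_j$ decreases in $\sigma_j$. Choosing signs greedily gives $B_1\le J_2$, $B_j\le J_1$ for $j\ge2$, and $B_j\le\max(J_1-J_2,J_3)$ for $j\ge3$.

Suppose that $J_1-J_2\le0.31$. Then $B_j\le0.31$ and $C_j\ge0.9\,t_j$ for $j\ge3$. Concavity of $\tanh$ gives $t_1t_2\le\tanh^2(\frac12\log2)=1/9$, so

$$C_1+C_2\ge\frac{t_1+t_2}{1+t_1t_2}\ge0.9\,(t_1+t_2).$$

Therefore $\sum_jt_j\le(3/5)/0.9=2/3$.

Suppose that $J_1-J_2>0.31$. Then $t_2<0.192$ and $t_1\le0.6$. If $\sum_jt_j>2/3$, we get the contradiction

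$$\sum_jC_j\ge\frac23-t_1t_2^2-t_1^2\Bigl(\frac23-t_1\Bigr)\ge\frac23-0.0222-\frac{32}{729}>\frac35.$$

For the second assertion we use the familiar frustrated triangle (cf. [15,17]), with all couplings equal to $-J<0$. With $t=\tanh J$, we have $c(\gamma)=2t/(1+t^2)$. Every configuration satisfies $x_1x_2+x_2x_3+x_3x_1\ge-1$, while the beliefs give this sum the mean $-3t$. So they are not realizable when $t>1/3$, that is, when $c(\gamma)>3/5$. □

The next example shows that the potentials of $\tilde p$ need not be close to those of $p$.

**Example 1.** Take states in $\{0,1\}$. Join two nodes $o,o'$ to each other and to nodes $1,\dots,d$. Let $\phi_o=\phi_{o'}=(1,\delta)$, $\phi_k=(1-\theta,\theta)$ and $\phi_{oo'}\equiv1$. Let every other edge factor equal $1/2$ at $(1,1)$ and $1$ elsewhere. Then $c(\gamma)\le\max(2\theta,d\delta)$.

By (2), the belief $b_{oo'}$ has odds ratio 1. The true marginal of $(x_o,x_{o'})$ has odds ratio

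$$\left(\frac{1-3\theta/4}{(1-\theta/2)^2}\right)^d.$$

Fix a small $\theta$, put $\delta=\theta/d$ and let $d\to\infty$. Theorem 2 applies throughout, but this odds ratio tends to infinity. Hence $\log(\tilde p/p)$ is unbounded even for the marginal of a single edge.

The last example shows that the sets $S$ in (3) are needed. They reflect the maximum over boundary conditions in Dobrushin's matrix.

**Example 2.** Take binary nodes $0,1,\dots,d$ and $0<\delta<\theta<1/4$. For distinct $k,l\ge1$, prescribe

$$b_0(1)=\delta^2,\qquad b_k(1)=\delta,\qquad b_{0k}(1,1)=\theta\delta^2,\qquad b_{kl}(1,1)=0.$$

Then $\sum_j\|h_{ij}-1\|_{ij}\le2\theta+2d\delta$ for every $i$. In a realization the events $\{X_k=1\}$, $k\ge1$, would be disjoint, and each would have probability $\theta$ given $X_0=1$. This is impossible if $d\theta>1$. So no positive bound on the row sums suffices if (3) is assumed only for $S=\emptyset$.

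## 6 Conclusion and Remarks

We showed that a small Dobrushin constant makes the beliefs of LBP globally consistent: they are the exact marginals of another network on the same graph. In particular, they satisfy every inequality that holds for the node and edge marginals of all joint distributions. The hypothesis involves only the row sums that appear in the error bound of Taga and Mase.

We close with three remarks. First, the constant $10^{-14}$ has not been optimized, and its significance is that it does not depend on the network. The best constant lies between $10^{-14}$ and $3/5$, and we do not know whether it equals $3/5$. Second, the construction uses Brouwer's theorem, so it does not give an efficient algorithm for finding $\tilde p$. Third, we treated pair potentials only. The corresponding question for LBP on factor graphs is not settled here.
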